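\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\hW}{\widehat{\mathbf{W}}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bO}{\mathbf{0}}

\title{\textit{ALPS} Revisited: A Short Convergence Proof for\\ $\ell_0$-Constrained One-Shot Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large Language Models (LLMs) can be pruned without retraining by solving a sparse least squares problem in each layer. The \textit{ALPS} method of Meng, Behdin, Wang and Mazumder applies ADMM to this problem, and their main theorem says that the iterates converge when the reciprocals of the increasing penalties $\rho_t$ are summable. We give a short, self-contained proof. By convexity and the Pythagorean theorem, the squared norm of the matrix being thresholded grows by at most a constant times $1/\rho_t$ per iteration. This one telescoping inequality replaces the resolvent calculation, the coupled recursions and the discrete Gr\"onwall argument of the original proof. It also improves the constant in the theorem, whose dependence on $\sum_t 1/\rho_t$ drops from exponential to a square root.
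\end{abstract}

\section{Introduction}

LLMs are expensive to store and to run, and setting most of their weights to zero is one way to lower the cost. In one-shot pruning this is commonly done layer by layer: one looks for a sparse matrix that reproduces the outputs of the dense layer on a small calibration set \citep{frantar2023}. \textit{ALPS} \citep{meng2024} treats this task as an $\ell_0$-constrained problem and applies the alternating direction method of multipliers (ADMM) with a growing penalty $\rho_t$. Theorem~1 of that paper states that if $\sum_t 1/\rho_t<\infty$, then the steps and the residuals are $O(1/\rho_t)$, so the iterates converge.

The difficulty is to show that the iterates stay bounded, since the feasible set is unbounded and the projection onto it is discontinuous. The original proof expands the matrix inverse in the least squares update to obtain coupled recursions for the primal and dual norms (its Lemma~1). It then merges them and solves the resulting multiplicative recursion (its Lemma~2).

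In this paper we obtain boundedness directly, from a fact that the original proof does not use: the part of a matrix kept by hard thresholding is orthogonal to the part discarded. In ADMM, these two parts are the sparse iterate and, up to scaling, the dual variable.

\medskip
\noindent\textbf{Contributions.\,\,}
\begin{enumerate}
\item We prove the convergence theorem of \textit{ALPS} from a single telescoping inequality. The proof (Appendix~\ref{sect:proof}) uses no auxiliary lemma and no matrix inverse.
\item We obtain an explicit constant that grows like the square root of $\sum_t 1/\rho_t$. We also account for the dense starting point, which forces an additional term in the first two iterations and in no others.
\end{enumerate}

\section{Related Work}

\textbf{ADMM in layer-wise compression.\,\,}
The closest work is \citet{meng2024}, to whom the algorithm and the theorem are due. Our proof ends as theirs does, by comparing the projection with the previous sparse iterate and writing the residual as a difference of dual variables. What we replace is the boundedness argument. Later papers extend the guarantee to transposable $N{:}M$ sparsity \citep{meng2025}, to sparse plus low-rank decomposition \citep{makni2025} and to quantization \citep{lucas2026}. We know of no earlier simplification of the original proof, and our comparisons are with that proof. \citet{gu2026} prove convergence of an ADMM quantizer in a different regime, where the projection comes first and the penalty has a finite, sufficiently large limit.

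\medskip
\noindent\textbf{ADMM with increasing penalties.\,\,}
Combining bounded multipliers with a growing penalty is an older idea, used for example by \citet{lin2010} in robust principal component analysis. \citet{chan2017} use it for plug-and-play ADMM, assuming that the gradient of the loss is bounded. A non-constant quadratic loss has an unbounded gradient, so here a bound along the iterates has to be proved.

\medskip
\noindent\textbf{Convex operator splitting.\,\,}
The matrix $\bZ^{(t)}$ that we track is the usual variable in the Douglas--Rachford form of ADMM \citep{eckstein1992}. Our main inequality is modeled on the Lyapunov argument for convex ADMM \citep[Appendix~A]{boyd2011}, which measures the distance from the primal-dual pair to a saddle point. We measure the distance to the origin instead. With this choice, orthogonality takes the place of convexity of the constraint, at the price of a summable error.

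\section{Convergence of \textit{ALPS}}

\subsection{Problem formulation}

Consider a layer with dense weights $\hW\in\mathbb{R}^{N_{in}\times N_{out}}$ and an input matrix $\bX$ with $N_{in}$ columns. For a ridge parameter $\lambda_2\ge0$ and a budget of $k$ non-zero entries, the pruning problem is
\begin{equation}\label{eq:problem}
\min_{\bW}\ f(\bW):=\frac12\|\bX\hW-\bX\bW\|_F^2+\frac{\lambda_2}{2}\|\hW-\bW\|_F^2
\quad\text{s.t.}\quad \|\bW\|_0\le k .
\end{equation}
The loss $f$ is convex and non-negative, and $\nabla f(\bW)=\bH(\bW-\hW)$ with $\bH=\bX^\top\bX+\lambda_2\bI$. The matrix $\bH$ may be singular. We write $\|\bH\|_2$ for its spectral norm and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The operator $P_k$ keeps $k$ entries of largest magnitude and sets the others to zero, with ties broken arbitrarily. Thus $P_k(\bZ)$ is a feasible matrix nearest to $\bZ$.

\subsection{Operator-splitting with increasing penalties}

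\textit{ALPS} maintains weights $\bW$, a sparse copy $\bD$ and a dual variable $\bV$. One iteration reads
\begin{equation}\label{eq:update}
\begin{aligned}
\bW^{(t+1)}&=(\bH+\rho_t\bI)^{-1}\big(\bH\hW-\bV^{(t)}+\rho_t\bD^{(t)}\big),\\
\bD^{(t+1)}&=P_k\big(\bW^{(t+1)}+\bV^{(t)}/\rho_t\big),\\
\bV^{(t+1)}&=\bV^{(t)}+\rho_t\big(\bW^{(t+1)}-\bD^{(t+1)}\big).
\end{aligned}
\end{equation}
Algorithm~\ref{alg:admm} gives the full procedure. The next result is Theorem~1 of \citet{meng2024}, with a new constant and with the range of $t$ made explicit. It is proved in Appendix~\ref{sect:proof}.

\begin{thm}\label{thm:main}
Run Algorithm~\ref{alg:admm} with penalties such that $S:=\sum_{t=1}^\infty1/\rho_t<\infty$, and set
\[
C:=6\|\bH\|_2\sqrt{\|\hW\|_F^2+2f(\bO)S},\qquad
\delta:=\|\hW-P_k(\hW)\|_F\le\|\hW\|_F .
\]
Then for every $t\ge2$,
\begin{equation}\label{eq:rate}
\max\Big\{\|\bD^{(t+1)}-\bD^{(t)}\|_F,\ \|\bW^{(t+1)}-\bD^{(t+1)}\|_F\Big\}\le C/\rho_t .
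\end{equation}
With $C+\rho_0\delta$ in place of $C$, the bound holds for every $t\ge0$. Moreover, $\bD^{(t)}$ and $\bW^{(t)}$ converge to a common limit $\bar{\bD}$.
\end{thm}

\begin{algorithm}[ht]
\caption{The ADMM iteration of \textit{ALPS} \citep{meng2024}}
\label{alg:admm}
\begin{algorithmic}[1]
\Require $\rho_0>0$.
\State Start from $\bW^{(0)}=\bD^{(0)}=\hW$ and $\bV^{(0)}=\bO$.
\For{$t=0,1,\dots$}
\State Compute $\bW^{(t+1)},\bD^{(t+1)},\bV^{(t+1)}$ by \eqref{eq:update}.
\State Choose $\rho_{t+1}\ge\rho_t$ by any rule, which may depend on the iterates.
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Size of the constant.\,\,}
As in the original statement, $C$ is determined by $\bX$, $\hW$, $\lambda_2$ and $S$. Since $2f(\bO)=\langle\hW,\bH\hW\rangle$, we have
\[
C\le6\|\bH\|_2\|\hW\|_F\sqrt{1+\|\bH\|_2S}.
\]
The constant in the original proof contains the factor $\exp\big(3\|\bH\|_2\sum_{t\ge0}1/\rho_t\big)$.

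\medskip
\noindent\textbf{The first two iterations.\,\,}
The original statement gives no range for $t$ and does not list $\rho_0$ among the arguments of the constant, although the notation in its proof does. At $t=0$ and $t=1$, dependence on $\rho_0$ cannot be avoided. To see this, fix any instance with $\delta>0$ and take $\rho_t=n(1+1/n)^t$. Then $S=1$ for all $n\ge1$, so $C$ does not depend on $n$. The proof below gives $\|\bV^{(1)}\|_F=\rho_0\delta$ and $\|\bV^{(2)}\|_F\le C/2$. Hence
\[
\rho_0\|\bD^{(1)}-\bD^{(0)}\|_F=n\delta,\qquad
\rho_1\|\bW^{(2)}-\bD^{(2)}\|_F=\|\bV^{(2)}-\bV^{(1)}\|_F\ge n\delta-C/2,
\]
and both are unbounded in $n$. Theorem~\ref{thm:main} therefore gives a constant free of $\rho_0$ at every index where one exists.

\medskip
\noindent\textbf{Other sparsity patterns.\,\,}
The proof uses two properties of $P_k$: it returns a nearest feasible point, and $P_k(\bZ)$ is orthogonal to $\bZ-P_k(\bZ)$. Both hold for the projection onto any non-empty closed cone, convex or not. Indeed, if $\bD$ is a point of the cone nearest to $\bZ$, then $s=1$ minimizes $\|\bZ-s\bD\|_F^2$ over $s>0$, so $\langle\bD,\bZ-\bD\rangle=0$. The theorem and its proof thus cover the $N{:}M$, block and row patterns discussed by \citet{meng2024}.

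\section{Conclusion}

The convergence of \textit{ALPS} follows from one inequality for the matrix being thresholded, which rests on convexity of the loss and orthogonality of the projection. The same inequality removes the exponential factor from the constant. Like the original theorem, the result concerns convergence of the iterates and makes no claim that the limit is optimal for \eqref{eq:problem}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{sect:proof}

\begin{proof}
Norms without a subscript are Frobenius norms. For $t\ge0$, let $\bU^{(t)}=\bV^{(t)}/\rho_t$ and $\bZ^{(t+1)}=\bW^{(t+1)}+\bU^{(t)}$. The $\bW$-update says that $\nabla f(\bW^{(t+1)})+\bV^{(t)}+\rho_t(\bW^{(t+1)}-\bD^{(t)})=\bO$, so \eqref{eq:update} becomes
\begin{equation}\label{eq:z}
\bZ^{(t+1)}=\bD^{(t)}-\frac{\nabla f(\bW^{(t+1)})}{\rho_t},\quad
\bD^{(t+1)}=P_k(\bZ^{(t+1)}),\quad
\frac{\bV^{(t+1)}}{\rho_t}=\bZ^{(t+1)}-\bD^{(t+1)}.
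\end{equation}
The initialization gives $\bZ^{(1)}=\bW^{(1)}=\hW$.

\medskip
\noindent\textbf{Boundedness.\,\,}
Let $t\ge1$ and write $\bW=\bW^{(t+1)}$. The matrices $\bD^{(t)}$ and $\bV^{(t)}/\rho_{t-1}$ have disjoint supports and sum to $\bZ^{(t)}$. Since $\rho_t\ge\rho_{t-1}$, it follows that
\begin{equation}\label{eq:pyth}
\|\bD^{(t)}\|^2+\|\bU^{(t)}\|^2\le\|\bZ^{(t)}\|^2 .
\end{equation}
By convexity, $-\langle\nabla f(\bW),\bW\rangle\le f(\bO)-f(\bW)\le f(\bO)$. Expanding $\|\bU^{(t)}\|^2=\|\bZ^{(t+1)}-\bW\|^2$ and then using \eqref{eq:z} and \eqref{eq:pyth}, we get
\begin{equation}\label{eq:key}
\begin{aligned}
\|\bZ^{(t+1)}\|^2
&=\|\bU^{(t)}\|^2+2\langle\bZ^{(t+1)},\bW\rangle-\|\bW\|^2\\
&=\|\bU^{(t)}\|^2+\|\bD^{(t)}\|^2-\|\bD^{(t)}-\bW\|^2-\frac{2}{\rho_t}\langle\nabla f(\bW),\bW\rangle\\
&\le\|\bZ^{(t)}\|^2+\frac{2f(\bO)}{\rho_t}.
\end{aligned}
\end{equation}
Summing shows that every $\bZ^{(t)}$ has norm at most $R:=\big(\|\hW\|^2+2f(\bO)S\big)^{1/2}$. By \eqref{eq:pyth}, so does every $\bU^{(t)}$. Hence
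\[
\|\nabla f(\bW^{(t+1)})\|=\|\bH(\bZ^{(t+1)}-\bU^{(t)}-\hW)\|\le3\|\bH\|_2R=C/2 .
\]

\noindent\textbf{Convergence.\,\,}
For $t\ge1$, the matrix $\bD^{(t)}$ is feasible, while $\bD^{(t+1)}$ is a feasible matrix nearest to $\bZ^{(t+1)}$. So \eqref{eq:z} gives
\[
\|\bZ^{(t+1)}-\bD^{(t+1)}\|\le\|\bZ^{(t+1)}-\bD^{(t)}\|\le\frac{C}{2\rho_t}.
\]
Thus $\|\bD^{(t+1)}-\bD^{(t)}\|\le C/\rho_t$ and $\|\bV^{(t+1)}\|\le C/2$ for all $t\ge1$. Since
\[
\bW^{(t+1)}-\bD^{(t+1)}=(\bV^{(t+1)}-\bV^{(t)})/\rho_t,
\]
this proves \eqref{eq:rate} for $t\ge2$. The constant $C+\rho_0\delta$ covers $t=1$ because $\|\bV^{(1)}\|=\rho_0\delta$, and it covers $t=0$ because both norms in \eqref{eq:rate} then equal $\delta$.

Finally, $\sum_{t\ge1}\|\bD^{(t+1)}-\bD^{(t)}\|\le CS<\infty$, so $\bD^{(t)}$ converges to some $\bar{\bD}$. As $1/\rho_t\to0$, \eqref{eq:rate} shows that $\bW^{(t)}$ has the same limit.
\end{proof}

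\end{document}
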